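# Federated Residual Learning at the Rate of Joint Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in which each prediction is the sum of a shared global model and a private local model, and the server learns about the local models only through residuals. We show that this separation is statistically almost free for every choice of bounded convex model classes. In realizable regression with $n$ examples per client, $O(\log n)$ residuals per example and $k$ round trips give the minimax risk of fully centralized training, up to logarithmic factors and an additive $\widetilde O(1/n)+O(1/k^2)$. The term $1/k^2$ is necessary up to a logarithm, even for arbitrary protocols with far longer messages. The main tool is an algorithm that approximates joint empirical risk minimization on any dataset, using sparse residuals and black-box fitting routines. We also obtain square-root regret for federated contextual bandits.

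## 1. Introduction

In federated learning, many clients cooperate to learn a model that none of them could learn alone. When their data distributions differ, one shared model is not enough. Agarwal, Langford, and Wei (2020), henceforth ALW, proposed *federated residual learning*. The server keeps a global model, each client adds a local model of its own design, and each side learns from what the other leaves unexplained.

Content recommendation shows why this is attractive, and also why it might be costly:

1. The global model is too large for any one user to train.
2. The local features and models stay on the devices, and they may be strongly correlated with the global ones.
3. Devices upload little, and they hear back from the server after a delay.

A centralized learner resolves the correlation in the second item by fitting all models at once. The promise of residual learning is that the same accuracy is available without doing so. ALW established this at the rate $1/\sqrt T$, over $T$ rounds, for gradient descent on Euclidean parameters. Their algorithm based on empirical risk minimization (ERM) uploads the local features and local models, and they could not analyze its residual-only variant. This leaves open whether residuals suffice for general models, and for the faster rates that joint training can reach.

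We answer this question for convex model classes. Our first result concerns optimization. On any dataset of $N$ examples, joint ERM can be solved to accuracy $\epsilon$ with $O(1/\sqrt\epsilon)$ round trips and $O((N+d/\epsilon)\log(1/\epsilon))$ uploaded residuals (Theorem 1). Here $d$ is a Rademacher-type complexity of the global class alone. The bound involves no condition number and no complexity measure of the local classes.

Our second result compares residual learning with *all* centralized methods, including those that beat ERM. Let $R_n^\star$ be the centralized minimax risk for the given classes. With $O(\log n)$ residuals per example and $k$ round trips, we obtain risk

$$O(\log^2 n)\Big(R_n^\star+\frac1n\Big)+O\Big(\frac1{k^2}\Big)$$

for every choice of bounded convex classes and any number of clients (Theorem 2). We then show that no protocol can improve the last term by more than a logarithm (Theorem 3). Under a round-trip delay $\tau$, the worst-case price of model separation is therefore about $(\tau/n)^2$. Section 5 applies these results to contextual bandits.

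### 1.1 Related work

The closest work is ALW, whose gradient-based approach was developed under differential privacy by Bietti et al. (2022). Residuals are also exchanged in assisted learning (Xian et al., 2020; Diao et al., 2022) and feature-distributed regression (Huang and Tsay, 2023). These methods send a full vector over the examples in each iteration. Collina et al. (2025) obtain sublinear regret against joint predictors by exchanging predictions, and Auddy et al. (2026) study minimax rates for private linear regression with split features. We know of no earlier result that matches the centralized minimax rate for all convex classes.

Our algorithm uses accelerated dual averaging (Tseng, 2008), reference gradients (Johnson and Zhang, 2013), and unbiased sparsification (Wangni et al., 2018). Earlier combinations of these ideas measure noise in a Euclidean norm or need a suitable strongly convex regularizer (Allen-Zhu, 2017; Li and Richtárik, 2021). We build the regularizer from a least-squares routine. The construction draws on perturbed leaders (Kalai and Vempala, 2005), their interpretation as smoothing (Abernethy et al., 2014), and random playout (Rakhlin et al., 2012). The new step is a perturbation that dominates every possible compression error in the convex order.

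Our statistical analysis uses the entropy method of Yang and Barron (1999) and offset complexities (Liang et al., 2015). It also needs a variant of a geometric lemma of Milman and Szarek (2000), which we prove.

Arjevani and Shamir (2015) and Chen et al. (2016) give lower bounds on round trips for optimization methods of a restricted form. Ours concerns prediction error and allows arbitrary messages. It combines the chain of Nesterov (2004) with ideas from pointer chasing (Nisan and Wigderson, 1993) and hide-and-seek problems (Shamir, 2014).

## 2. Problem Setting

There are one server and $P$ clients. In each round, client $i$ receives an example $(x^g,x^l,y)\sim\mathcal D_i$, consisting of global features, local features, and a label. All examples are independent.

The server has a class $\mathcal F$ of functions of $x^g$. Client $i$ has a private class $\mathcal G_i$ of functions of $x^l$. All classes are convex sets of $[-1,1]$-valued functions. A joint model $h=(f,g_1,\dots,g_P)$ in $\mathcal H=\mathcal F\times\prod_i\mathcal G_i$ predicts $h_i(x)=f(x^g)+g_i(x^l)$ at client $i$. Its risk and excess risk are

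$$L(h)=\frac1P\sum_{i=1}^P\mathbb E_{\mathcal D_i}\,\ell(y,h_i(x)),\qquad \mathcal E(h)=L(h)-\inf_{\mathcal H}L .$$

If $h^t$ is used in round $t$, the average regret is $\mathrm{Reg}=\frac1T\sum_{t\le T}\mathbb E\,\mathcal E(h^t)$.

**Example 1 (Linear regression).** Each class consists of all linear predictors whose values lie in $[-1,1]$ on the feature domain. Their coefficients may be huge, and the global and local features may be nearly collinear.

**Example 2 (Models of different kinds).** The server uses convex combinations of decision trees. One client uses a ball of a kernel space, and another uses monotone functions of a private feature.

As in ALW, the server receives the global features and may broadcast global models. We count everything else that the clients upload. Uploads take $\alpha$ rounds and broadcasts take $\beta$ rounds, so one round trip, or *exchange*, takes $\tau=\alpha+\beta\ge1$ rounds.

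**More notation and assumptions.** The loss $\ell(y,\cdot)$ is convex, its derivative $\ell'$ is 1-Lipschitz on $\mathbb R$, and $|\ell'|\le6$ on $[-2,2]$. We call $\ell'(y,h_i(x))$ the *residual*. By *realizable regression* we mean that $\ell(y,a)=\frac12(y-a)^2$, $|y|\le4$, and $\mathbb E_{\mathcal D_i}[y\mid x]=h^\circ_i(x)$ for some $h^\circ\in\mathcal H$.

A class $\mathcal A$ has *complexity at most $d$* on $x_1,\dots,x_N$ if, for independent random signs $\varepsilon_j$,

$$\mathbb E\sup_{f\in\mathcal A}\sum_{j=1}^N\varepsilon_jc_jf(x_j)\le\sqrt d\,\|c\|_2\qquad\text{for all }c\in\mathbb R^N. \tag{1}$$

If no points are specified, we require this for all finite sequences. One can take $d$ to be the dimension for a subset of a linear space, and $2\ln(2M)$ for the convex hull of $M$ functions. On $N$ points, $d=N$ always works.

We assume that each class has a countable pointwise dense subset and a closed restriction to every finite sample. The letters $c$ and $C$ denote positive absolute constants.

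## 3. Algorithms

We describe the algorithms for a dataset with $n\ge2$ examples per client. Index the examples by $j=1,\dots,N$, where $N=Pn$, and let $\widehat L$ be their average loss. The online version appears at the end of Section 3.2.

### 3.1 ERM-based approach

#### 3.1.1 Challenges with some baselines

The residual-only rule considered by ALW is *fictitious play*: each side minimizes its total past loss against the predictions that the other side made at the time. They observed experimentally that it can stall. In fact its regret can be $\Omega(1/\log T)$.

To see this, take two clients, scalar linear models, squared loss, and no delay. Client 1 always sees $(x^g,x^l,y)=(1,1,0)$, and client 2 always sees $(\vartheta,0,\vartheta)$. The global weight $w=1$ and the local weight $v=-1$ of client 1 fit perfectly. Starting from zero, fictitious play uses the running means $\bar w_t,\bar v_t$ to set

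$$v_{t+1}=-\bar w_t,\qquad w_{t+1}=\frac{\vartheta^2-\bar v_t}{1+\vartheta^2}.$$

The nonnegative quantity $\max\{\bar w_t,-\bar v_t\}$ grows by at most $\vartheta^2/(t+1)$ per round. Hence $w_t\le\vartheta^2(1+\ln T)$. With $\vartheta^2=1/(2+2\ln T)$, client 2 loses at least $\vartheta^2/8$ in every round.

A better baseline is accelerated alternating minimization (Chambolle and Pock, 2015). It has error $O(1/k^2)$ after $k$ exchanges, but it uploads every residual $k$ times. Accuracy $1/n$ then costs $\sqrt n$ residuals per example. One could upload a random subset instead, but the usual analysis charges the resulting noise its full Euclidean norm. We want to pay only for the noise that $\mathcal F$ is able to fit.

#### 3.1.2 Our algorithm and results

Fix $k\ge2$, and let $d\in[1,N]$ bound the complexity of $\mathcal F$ on the observed global features. Set

$$\lambda_s=\frac s4,\qquad \sigma^2=\frac{N}{16\,d\,k\,(1+\ln 4k)} .$$

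The clients use a randomized encoder. Given $v\in\mathbb R$, let $p=\min\{1,\ 1/k+v^2/\sigma^2\}$. With probability $1-p$, set $\mathrm{Enc}(v)=0$. Otherwise round $v/p$ without bias to one of its two neighboring multiples of $\sigma$.

The server fits perturbed targets. Let $Z$ be a random sign times $\min\{U^{-1/2},2\sqrt k\}$, where $U$ is independent and uniform on $(0,1)$. Define

$$\zeta=4\sigma\,(Z^{(1)}+\dots+Z^{(k)})\in\mathbb R^N,$$

where all entries of all the $Z^{(l)}$ are independent copies of $Z$. For $\theta\in\mathbb R^N$, let $\mathrm{Fit}(\theta)$ be the average, over $k$ fresh draws of $\zeta$, of

$$\operatorname*{argmin}_{f\in\mathcal F}\ \sum_j\big(f(x_j^g)-\theta_j-\zeta_j\big)^2 .$$

**Algorithm 1 (Client $i$).** For $s=1,\dots,k$:

1. Receive the global model $u_s$, and find the $g\in\mathcal G_i$ that minimizes the loss of $u_s+g$ on the client's examples.
2. Compute the residual $r_{s,j}$ of $u_s+g$ on each of these examples.
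3. If $s\in\{1,2,4,\dots\}$, round each $r_{s,j}$ to the nearest multiple of $1/k$ and upload it as the new reference $\bar r_j$.
4. Independently for each $j$, draw $q_{s,j}=\mathrm{Enc}(\lambda_s(r_{s,j}-\bar r_j))$. Upload the nonzero values with their indices.

**Algorithm 2 (Server).** Set $\theta_0=0$ and $w_0=z_0=\mathrm{Fit}(0)$. For $s=1,\dots,k$:

1. Broadcast $u_s=\frac{s-1}{s+1}w_{s-1}+\frac2{s+1}z_{s-1}$.
2. Receive the uploads and set $\theta_s=\theta_{s-1}-\lambda_s\bar r-q_s$.
3. Set $z_s=\mathrm{Fit}(\theta_s)$ and $w_s=\frac{s-1}{s+1}w_{s-1}+\frac2{s+1}z_s$.

Finally the server broadcasts $w_k$, and each client fits its local model against it. Call the resulting joint model $\hat h$.

**Theorem 1.** *On every dataset, Algorithms 1 and 2 guarantee*

$$\mathbb E\,\widehat L(\hat h)-\min_{\mathcal H}\widehat L\le\frac{28}{k^2}.$$

*The expected total number of uploaded residuals is $O((N+dk^2)\log k)$, and each takes $O(\log(nk))$ bits.*

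The proof is in Appendix A. Each client solves $k+1$ ERM problems, and the server solves $k(k+1)$ least-squares problems. No local feature or local model is uploaded.

When $k_0\ge2$ exchanges are available, we choose

$$k=\min\big\{k_0,\ \lceil2\sqrt{N/d}\,\rceil,\ \lceil\sqrt n\,\rceil\big\}. \tag{2}$$

The clients then upload $O(\log n)$ residuals per example on average, and the optimization error is $O(1/k_0^2+d/N+1/n)$. Standard guarantees for joint ERM carry over. Here are two of them.

**Corollary 1.** *Let $d,d_1,\dots,d_P\ge1$, and use (2) with $\min\{d,N\}$ in place of $d$.*

*(a) If $\mathcal F$ and $\mathcal G_i$ have complexities at most $d$ and $d_i$, then*

$$\mathbb E\,\mathcal E(\hat h)=O\Bigg(\sqrt{\frac{d+\sum_id_i}{Pn}}+\frac1{k_0^2}\Bigg).$$

*(b) In realizable regression, if the classes lie in linear spaces of dimensions $d$ and $d_i$, then*

$$\mathbb E\,\mathcal E(\hat h)=O\Bigg(\frac{(d+\sum_id_i)\log n}{Pn}+\frac1{k_0^2}\Bigg).$$

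Apart from its variance factor, the leading term that ALW obtained by uploading local features and models is the one in (a). Part (b) is the corresponding fast rate. In both parts the clients share the complexity of the global model.

### 3.2 Net-based approach

Matching joint ERM is not the whole question, because ERM can be polynomially suboptimal for large convex classes (Kur et al., 2020). In realizable regression, define

$$R_n^\star=\inf_{\hat h}\ \sup_{\mathcal D_1,\dots,\mathcal D_P}\mathbb E\,\mathcal E(\hat h).$$

The supremum is over realizable distributions. The infimum is over centralized learners, which know all classes, see all $Pn$ examples, and may output arbitrary predictors.

For a class $\mathcal A$ and a finitely supported distribution $Q$, let

$$\rho_m(\mathcal A,Q)=\inf_{\text{finite }V\subseteq\mathcal A}\Big\{\sup_{f\in\mathcal A}\min_{v\in V}\|f-v\|_{L_2(Q)}^2+\frac{\ln(2|V|)}m\Big\}. \tag{3}$$

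Write $\rho_m(\mathcal A)=\sup_Q\rho_m(\mathcal A,Q)$ and

$$\rho(n)=\rho_{Pn}(\mathcal F)+\frac1P\sum_{i=1}^P\rho_n(\mathcal G_i).$$

Note that $\rho(n)\ge(\ln2)/n$ and that $n\rho(n)$ is nondecreasing.

In the net-based algorithm, each party picks a finite set that attains (3) within a factor of two for the empirical distribution of its own features. The server uses $m=Pn$ and picks $V_0$. Client $i$ uses $m=n$ and picks $V_i$. This needs no communication. The parties then run Algorithms 1 and 2 on the convex hulls of these sets, with $d=\min\{N,2\ln(2|V_0|)\}$ and $k$ as in (2).

**Theorem 2.** *In realizable regression with any bounded convex classes, the net-based algorithm uses at most $k_0$ exchanges and, in expectation, $O(\log n)$ residuals per example. It guarantees*

$$\mathbb E\,\mathcal E(\hat h)=O\Big(\rho(n)\log n+\frac1{k_0^2}\Big)=O\Big(\Big(R_n^\star+\frac1n\Big)\log^2n+\frac1{k_0^2}\Big).$$

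The proof is in Appendix B. The comparison holds class by class, with no assumption on how the entropies grow. Unlike Algorithms 1 and 2, the construction of the nets need not be computationally efficient.

To learn online, divide time into blocks of lengths $1,2,4,\dots$. In a block of length $2n$, collect data in the first half and train in the second, with $k_0=\lfloor n/\tau\rfloor-1$. Use the result throughout the next block. If the block is too short for $k_0\ge2$, use any model in $\mathcal H$. The resulting excess risk is

$$O\big(\rho(n)\log n+\min\{1,\tau^2/n^2\}\big). \tag{4}$$

Summing over the blocks gives

$$\mathrm{Reg}=O\Big(\rho(T)\log^2T+\frac\tau T\Big)=O\Big(R_T^\star\log^3T+\frac{\log^3T+\tau}T\Big).$$

Every centralized online learner has worst-case regret at least $R_T^\star$, because averaging its predictors gives a batch learner.

## 4. The limits of reducing the communication

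One might hope to save exchanges by sending longer messages, such as summaries of the local classes. We show that this fails in general.

In a *$(k,B)$-protocol*, the class $\mathcal F$ and all features and labels are public, and client $i$ privately knows $\mathcal G_i$. In each of $k$ exchanges, all clients simultaneously upload $B$ bits, and the server broadcasts everything. Each client then outputs an arbitrary predictor. Computation and randomness are unrestricted. Under delay $\tau$, messages sent by different clients in the same window of $\tau$ rounds cannot depend on each other. Thus $n$ rounds allow at most $\lceil n/\tau\rceil$ exchanges.

**Theorem 3.** *Let $n\ge C$, $1\le k\le n$, $B\ge1$, and $P=n$. There is a distribution over realizable regression problems, each with $\rho(n)\le C\sqrt{k\log(Bn)/n}$, on which every $(k,B)$-protocol has*

$$\mathbb E\,\mathcal E(\hat h)\ge\frac{c}{k^2\log n}.$$

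The proof is in Appendix C. If $B$ is polynomial in $n$ and $k=o(n^{1/5}/\log n)$, centralized training has much smaller risk on these problems, and Theorem 2 is tight up to one logarithm. For fixed $k$, the gap persists even with $B=\exp(n^{0.99})$.

## 5. Application: Contextual Bandits

In the federated contextual bandit problem of ALW, client $i$ sees a context $x(a)$ for each of $K$ actions. It chooses one action and observes its reward in $[0,1]$. Contexts and rewards are i.i.d. over time and independent across clients. Given the contexts, action $a$ has mean reward $h_i^\circ(x(a))$ for some $h^\circ\in\mathcal H$. The regret $\mathrm{Reg}_{\rm CB}$ is the expected gap to the best action, averaged over clients and rounds.

ALW obtained the rate $T^{-1/5}$ and asked for a better dependence on $T$. We combine our learner with the inverse gap weighting scheme of Simchi-Levi and Xu (2022). In the block of length $2^j$, let $\widehat\Delta_j(a)$ be the gap to the greedy action under the current model. Play each non-greedy action with probability $1/(K+\gamma_j\widehat\Delta_j(a))$, and otherwise play the greedy action. Here

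$$\gamma_j=\sqrt{K/\epsilon_j},\qquad \epsilon_j=C\big(2^{-j}\,T\rho(T)\log T+4^{-j}\tau^2\big).$$

The next model is trained on the contexts and rewards of the chosen actions, as in Section 3.2.

**Theorem 4.** *This algorithm guarantees*

$$\mathrm{Reg}_{\rm CB}=O\Big(\sqrt{K\rho(T)\log T}+\frac{\sqrt K\,\tau\log T}T\Big).$$

The proof is in Appendix D. For linear classes, the leading term is $\widetilde O\big(\sqrt{K(d+\sum_id_i)/(PT)}\big)$. In that case Corollary 1(b) can replace Theorem 2, so no nets are needed.

## 6. Conclusion

For bounded convex classes, a logarithmic number of residuals per example nearly recovers the accuracy of joint training. The remaining cost is governed by the number of exchanges. Our upload bounds are averages over clients and time, and they give no formal privacy guarantee. It remains open whether the same oracle-based guarantee holds under a hard per-round limit for each client, and whether the separation in Theorem 3 extends to all $k\le\sqrt n$.

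# Appendix

The appendix has four parts:

- A. Theorem 1, on approximating joint ERM.
- B. Theorem 2 and Corollary 1, on statistical rates.
- C. Theorem 3, the lower bound on exchanges.
- D. Theorem 4, on contextual bandits.

## A. Proofs for Theorem 1 (ERM-based algorithm)

Identify each function with its vector of values on the dataset. Give $\mathbb R^N$ the inner product $\langle a,b\rangle=\frac1N\sum_ja_jb_j$, and take all norms and gradients with respect to it. Let $A\subseteq[-1,1]^N$ be the restriction of $\mathcal F$, so that $\|a\|\le1$ on $A$.

We use the standard fact that a convex function $\phi$ on $\mathbb R^N$ with 1-Lipschitz gradient satisfies

$$\tfrac12\|\nabla\phi(b)-\nabla\phi(a)\|^2\le\phi(b)-\phi(a)-\langle\nabla\phi(a),b-a\rangle\le\tfrac12\|b-a\|^2. \tag{5}$$

For differentiable convex $\phi$, the right inequality is equivalent to the Lipschitz condition (Nesterov, 2004, Theorem 2.1.5).

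**Definition 1.** For $a\in\mathbb R^N$, let $F(a)$ be the smallest empirical loss that the clients can reach when the global predictions are $a$. Let $a^*$ minimize $F$ over $A$. Define

$$\Psi(\theta)=\max_{a\in A}\big\{\langle\theta,a\rangle-\tfrac12\|a\|^2\big\},\qquad\Phi(\theta)=\mathbb E\,\Psi(\theta+\zeta).$$

The function $F$ is convex, since it is a partial minimum of a convex function over a convex set. Let $r$ be the residual vector of the best local models at $a$. Keeping those models fixed gives

$$F(b)\le F(a)+\langle r,b-a\rangle+\tfrac12\|b-a\|^2\qquad\text{for all }b.$$

Hence $F$ is differentiable, $\nabla F(a)=r$, and (5) holds for $F$. In particular, $r_s=\nabla F(u_s)$.

The gradient of $\Psi$ is the projection onto $A$, so (5) also holds for $\Phi$. The vector $\mathrm{Fit}(\theta)$ has mean $\nabla\Phi(\theta)$ and mean squared deviation at most $1/k$.

We first show that $Z$ dominates all the errors that the encoder can make.

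**Lemma 1.** *If $\mathbb EX=0$, $\mathbb EX^2\le1$, and $|X|\le\sqrt k$, then $\mathbb E\phi(X)\le\mathbb E\phi(Z)$ for every convex $\phi:\mathbb R\to\mathbb R$.*

*Proof.* On a bounded interval, $\phi$ is an affine function plus a nonnegative mixture of the functions $(x-u)_+$ and $(-x-u)_+$ with $u\ge0$. Both variables have mean zero, $Z$ is symmetric, and $-X$ also satisfies the hypotheses. It therefore suffices to compare the expectations of $(x-u)_+$ for $u\ge0$.

For $u\ge\sqrt k$, we have $\mathbb E(X-u)_+=0$. Otherwise, the bounds $\mathbb EX_+\le\frac12$ and $(x-u)_+\le x^2/(4u)$ give

$$\mathbb E(X-u)_+\le\min\Big\{\frac12,\frac1{4u}\Big\},\qquad\text{while}\qquad \mathbb E(Z-u)_+=\frac12\int_u^{2\sqrt k}\min\{1,z^{-2}\}\,dz .$$

For $1\le u\le\sqrt k$, the last expression equals $\frac1{2u}-\frac1{4\sqrt k}\ge\frac1{4u}$. For $u\le1$, it is at least $\frac34-\frac u2$. This is at least $\frac12$ when $u\le\frac12$, and at least $\frac1{4u}$ when $\frac12\le u\le1$. ∎

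The next lemma is the key step. It says that a compression error barely raises $\Phi$, however large its Euclidean norm is.

**Lemma 2.** *We have $\Phi(0)\le1$. If $\xi$ has independent mean-zero coordinates with $\mathbb E\xi_j^2\le4\sigma^2$ and $|\xi_j|\le2\sigma\sqrt k$, then for every $\theta$,*

$$\mathbb E\,\langle\nabla\Phi(\theta-\xi),-\xi\rangle\le\mathbb E\,\Phi(\theta-2\xi)-\Phi(\theta)\le\frac1k .$$

*Proof.* Since $\mathbb EZ^2=1+\ln4k$, each coordinate of $\zeta$ has variance $N/d$. The coordinates are independent and symmetric, so (1) gives

$$\mathbb E\sup_{a\in A}\langle\zeta,a\rangle\le\frac{\sqrt d}N\,\mathbb E\Big(\sum_j\zeta_j^2\Big)^{1/2}\le1. \tag{6}$$

This implies $\Phi(0)\le1$.

Convexity gives $\langle\nabla\Phi(\theta-\xi),-\xi\rangle\le\Phi(\theta-2\xi)-\Phi(\theta-\xi)$. Jensen's inequality gives $\mathbb E\Phi(\theta-\xi)\ge\Phi(\theta)$. Together they prove the first inequality.

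For the second, apply Lemma 1 to $-\xi_j/(2\sigma)$, one coordinate at a time. With one more independent vector $Z^{(k+1)}$, we get

$$\mathbb E\,\Phi(\theta-2\xi)\le\mathbb E\,\Psi\Big(\theta+4\sigma\sum_{l=1}^{k+1}Z^{(l)}\Big).$$

A sum of $k+1$ vectors equals $1+1/k$ times the average of its leave-one-out sums. By convexity of $\Psi$, the right side is therefore at most

$$\mathbb E\,\Psi\big(\theta+\zeta+\zeta/k\big)\le\Phi(\theta)+\frac1k\,\mathbb E\sup_{a\in A}\langle\zeta,a\rangle.$$

Now use (6). ∎

*Proof of Theorem 1.* Let $\xi_s=q_s-\lambda_s(r_s-\bar r)$, so that $\theta_s=\theta_{s-1}-\lambda_sr_s-\xi_s$.

The encoder is unbiased, with variance at most $v^2(1/p-1)+\sigma^2/4\le\frac54\sigma^2$. Its error is at most $\sigma$ if $p=1$. If $p<1$, then $p\ge2|v|/(\sigma\sqrt k)$, so the error is at most $|v|/p+\sigma\le2\sigma\sqrt k$. Thus $\xi_s$ satisfies the hypotheses of Lemma 2, conditionally on everything that precedes the encoding in exchange $s$.

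Let $\Lambda_s=\sum_{t\le s}\lambda_t=s(s+1)/8$. Then $\lambda_s/\Lambda_s=2/(s+1)$ and $\lambda_s^2/\Lambda_s\le1/2$. Also,

$$w_s-u_s=\frac{\lambda_s}{\Lambda_s}(z_s-z_{s-1}).$$

Write $\delta_s=F(w_s)-F(a^*)$. Smoothness at $u_s$, followed by convexity, gives

$$\begin{aligned}
\Lambda_s\delta_s&\le\Lambda_s\big(F(u_s)+\langle r_s,w_s-u_s\rangle-F(a^*)\big)+\tfrac14\|z_s-z_{s-1}\|^2\\
&\le\Lambda_{s-1}\delta_{s-1}+\lambda_s\langle r_s,z_s-a^*\rangle+\tfrac14\|z_s-z_{s-1}\|^2 .
\end{aligned} \tag{7}$$

Let $\bar z_s=\nabla\Phi(\theta_s)$. The errors $z_s-\bar z_s$ are martingale differences with second moments at most $1/k$. Hence

$$\mathbb E\langle r_s,z_s\rangle=\mathbb E\langle r_s,\bar z_s\rangle,\qquad
\tfrac14\mathbb E\|z_s-z_{s-1}\|^2\le\tfrac12\mathbb E\|\bar z_s-\bar z_{s-1}\|^2+\frac1k .$$

The left inequality of (5), applied to $\Phi$, gives

$$\lambda_s\langle r_s,\bar z_s\rangle+\tfrac12\|\bar z_s-\bar z_{s-1}\|^2\le\Phi(\theta_{s-1})-\Phi(\theta_s)+\langle\bar z_s,-\xi_s\rangle .$$

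By Lemma 2 with $\theta=\theta_{s-1}-\lambda_sr_s$, the last term has expectation at most $1/k$. Substitute these bounds into (7) and sum. Since $\mathbb E\theta_s=-\mathbb E\sum_{t\le s}\lambda_tr_t$, we obtain

$$\Lambda_s\,\mathbb E\delta_s\le\Phi(0)+\mathbb E\big[\langle\theta_s,a^*\rangle-\Phi(\theta_s)\big]+\frac{2s}k\le1+\frac12+2 .$$

The last step uses $\Phi(\theta)\ge\langle\theta,a^*\rangle-\frac12$. Therefore $\mathbb E\delta_s\le28/s^2$ for all $s\le k$. The case $s=k$ is the accuracy claim.

It remains to count the uploads. Let $r^*=\nabla F(a^*)$. By (5) and the optimality of $a^*$, we have $\|\nabla F(w_s)-r^*\|^2\le2\delta_s$. Since $\|u_s-w_s\|\le4/s$,

$$\mathbb E\|r_s-r^*\|^2\le\frac{32}{s^2}+4\,\mathbb E\delta_s\le\frac{144}{s^2}.$$

The reference in use at exchange $s$ was set at an exchange later than $s/2$, with rounding error at most $1/k$. Hence $\lambda_s^2\,\mathbb E\|r_s-\bar r\|^2\le C$. The expected number of nonzero $q_{s,j}$ over all exchanges is at most

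$$kN\Big(\frac1k+\frac C{\sigma^2}\Big)=N+O(dk^2\log k).$$

The references add at most $N(1+\log_2k)$ numbers. Finally, $d\le N$ implies that each integer $q_{s,j}/\sigma$ is bounded by a polynomial in $k$. An index takes $O(\log n)$ bits. ∎

## B. Proofs for Theorem 2 and Corollary 1 (statistical rates)

Write $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ for the normalized inner product and norm of predictions on the sample $S$. Let $\|h\|^2=\frac1P\sum_i\mathbb E_{\mathcal D_i}h_i(x)^2$. In realizable regression, $\mathcal E(h)=\frac12\|h-h^\circ\|^2$.

Let $\eta_0,\dots,\eta_P$ be the covering radii of the chosen nets. Their product $V=\prod_{i=0}^PV_i$ covers $\mathcal H$ in $\|\cdot\|_S$ at radius $\eta$, where $\eta^2=2\eta_0^2+\frac2P\sum_{i\ge1}\eta_i^2$. By the choice of the nets,

$$\eta^2+\frac{\ln(2|V|)}N\le4\rho(n). \tag{8}$$

The algorithm optimizes over $\prod_i\operatorname{conv}V_i=\operatorname{conv}V\subseteq\mathcal H$.

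Let $\omega_j$ be the label of example $j$ minus its conditional mean. Given the features, the $\omega_j$ are independent, centered, and bounded by 6. For $\mathcal K\subseteq\mathcal H$, define

$$\Omega(\mathcal K)=\mathbb E_\omega\sup_{h\in\mathcal K}\Big\{\langle\omega,h-h^\circ\rangle_S-\tfrac14\|h-h^\circ\|_S^2\Big\}.$$

Taking a convex hull can greatly increase this quantity. The next lemma shows that it does not when we take the hull of a net of a convex set. Milman and Szarek (2000) proved a statement of this kind for mean width.

**Lemma 3.** *We have $\Omega(\operatorname{conv}V)\le C\rho(n)\log n$.*

*Proof.* Let $\mathcal U$ consist of all vectors $\frac12(v+v')-v''$ and $v-h^\circ$ with $v,v',v''\in V$. Let

$$G=\max_{u\in\mathcal U}\frac{|\langle\omega,u\rangle_S|}{\|u\|_S},$$

with $0/0=0$. Then $G\le6$. Hoeffding's inequality and a union bound give $\mathbb EG^2\le C\ln(2|V|)/N$.

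Fix $h\in\operatorname{conv}V$ and set $J=\lceil2\log_2n\rceil$. Sampling $2^J$ independent elements of $V$ with mean $h$ shows that some average $\bar h$ of $2^J$ elements satisfies $\|\bar h-h\|_S\le2/n$.

Pair these elements, and replace each pair by the point of $V$ nearest to its midpoint. The midpoint lies in $\mathcal H$, so each rounding error is an element of $\mathcal U$ with norm at most $\eta$. Repeating this $J$ times gives

$$\bar h=v+\bar u_1+\dots+\bar u_J,$$

where $v\in V$ and each $\bar u_l$ is an average of such errors. Consequently,

$$\begin{aligned}
\langle\omega,h-h^\circ\rangle_S&\le G\big(\|v-h^\circ\|_S+J\eta\big)+12/n\\
&\le G\big(\|h-h^\circ\|_S+2J\eta\big)+24/n .
\end{aligned}$$

After subtracting $\frac14\|h-h^\circ\|_S^2$, this is at most $G^2+J(G^2+\eta^2)+24/n$. Take expectations and use (8). ∎

Next we pass from the sample to the population by a standard symmetrization (compare Györfi et al., 2002, Chapter 11).

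**Lemma 4.** *We have $\mathbb E\sup_{h\in\mathcal H}\{\|h-h^\circ\|^2-8\|h-h^\circ\|_S^2\}\le C\rho(n)$.*

*Proof.* By Jensen's inequality, we may replace the population norm by the norm on an independent copy $S'$ of $S$. Choose a product net $W$ for the pooled sample whose radius $\eta$ and cardinality satisfy (8). For each $u=h-h^\circ$, there is a $w\in W-h^\circ$ with $\|u-w\|_S^2+\|u-w\|_{S'}^2\le2\eta^2$. It follows that

$$\|u\|_{S'}^2-8\|u\|_S^2\le2\|w\|_{S'}^2-4\|w\|_S^2+16\eta^2 .$$

Let $a_j,a_j'\in[0,16]$ be the squared values of $w$ on the $j$th examples of $S$ and $S'$. Swapping these two examples changes neither the joint law nor $W$. We may therefore replace $2\|w\|_{S'}^2-4\|w\|_S^2$ by $X_w/N$, where

$$X_w=\sum_j\big[3\varepsilon_j(a_j'-a_j)-(a_j+a_j')\big].$$

Since $(a_j'-a_j)^2\le16(a_j+a_j')$, we have $\mathbb E_\varepsilon e^{X_w/72}\le1$. Thus $\mathbb E_\varepsilon\max_wX_w\le72\ln|W|$, and (8) completes the proof. ∎

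The last lemma is the classical local entropy lower bound, adapted to our setting.

**Lemma 5.** *We have $\rho(n)\le C(R_n^\star+1/n)\log n$.*

*Proof.* Fix one of the classes $\mathcal A$, a finitely supported $Q$, and $m\ge n$. Consider $m$ examples with features from $Q$ and labels in $\{-4,4\}$. Each label has mean $f(x)$ plus a known offset in $[-1,1]$. We claim that some prior on $f\in\mathcal A$ forces every estimator to have

$$\mathbb E\|\hat f-f\|_{L_2(Q)}^2\ge\frac{c\,\rho_m(\mathcal A,Q)}{\log n}-\frac1n . \tag{9}$$

Set $\eta^2=\rho_m(\mathcal A,Q)/(C_1\log n)$ for a large constant $C_1$. We may assume that $\eta^2\ge1/n$. Let $M$ be the largest size of a subset of $\mathcal A$ whose pairwise distances lie in $(\eta,4\eta]$.

Since $\mathcal A$ is convex, any subset can be shrunk toward one of its points. So $M$ also bounds the corresponding size at each scale $\eta'\ge\eta$. Every subset of $\mathcal A$ with diameter at most $4\eta'$ is therefore covered by $M$ balls of radius $\eta'$ centered in $\mathcal A$. Iterating over $O(\log n)$ dyadic scales gives

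$$\rho_m(\mathcal A,Q)\le2\eta^2+\frac{C\log n\cdot\ln M}m .$$

For large $C_1$, this implies $\ln M\ge6m\eta^2$.

Two labels in $\{-4,4\}$ with means $a,a'\in[-2,2]$ have Kullback–Leibler divergence at most $(a-a')^2/12$. The data laws of our $M$ functions thus have pairwise divergence at most $2m\eta^2$. Under the uniform prior, Fano's inequality shows that any test errs with probability at least $1/2$. The estimation risk is then at least $\eta^2/8$, which proves (9).

Now apply (9) twice. First, fix all local models and local features, and give every client the global feature distribution $Q$. From a joint estimator, form $\hat f=\frac1P\sum_i(\hat h_i-g_i)$. Then $\|\hat f-f\|^2_{L_2(Q)}\le2\mathcal E(\hat h)$, and (9) with $m=Pn$ bounds $\rho_{Pn}(\mathcal F,Q)$.

Second, fix the global model and global features, and give client $i$ the local feature distribution $Q_i$. Draw the $g_i$ independently from the priors in (9), with $m=n$. The data of the other clients are independent of $g_i$, so averaging (9) bounds $\frac1P\sum_i\rho_n(\mathcal G_i,Q_i)$. Take suprema over $Q$ and the $Q_i$. ∎

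*Proof of Theorem 2.* Condition on the features, which determine $V$. Choose $v^\circ\in V$ with $\|v^\circ-h^\circ\|_S\le\eta$. For every $h$,

$$\widehat L(h)-\widehat L(h^\circ)=\tfrac12\|h-h^\circ\|_S^2-\langle\omega,h-h^\circ\rangle_S .$$

Theorem 1 gives $\mathbb E\widehat L(\hat h)\le\mathbb E\widehat L(v^\circ)+28/k^2$. Hence

$$\tfrac14\mathbb E\|\hat h-h^\circ\|_S^2\le\Omega(\operatorname{conv}V)+\tfrac12\eta^2+\frac{28}{k^2}. \tag{10}$$

By (2) and (8), $1/k^2\le1/k_0^2+C\rho(n)$. Lemmas 3 and 4 now give the first bound, and Lemma 5 gives the second. The communication bound follows from Theorem 1, since $dk^2\le9N$. ∎

*Proof of Corollary 1.* Put $D=d+\sum_id_i$, so that $1/n\le D/N$. We may assume $D\le N$, since the excess risk is bounded by a constant.

For (a), symmetrization, the contraction inequality, and (1) give

$$\mathbb E\sup_{h\in\mathcal H}\big(L(h)-\widehat L(h)\big)\le\frac{12}N\Big(\sqrt{dN}+\sum_i\sqrt{d_in}\Big)\le12\sqrt{2D/N}.$$

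Add the optimization error from Theorem 1.

For (b), the prediction vectors lie in a subspace of dimension at most $D$. Projecting $\omega$ onto this subspace gives $\Omega(\mathcal H)\le36D/N$. Volumetric nets of radius $n^{-1/2}$ give $\rho(n)\le CD\log n/N$. Inequality (10) holds with $\mathcal H$ in place of $\operatorname{conv}V$ and with $\eta=0$. Lemma 4 completes the proof. ∎

## C. Proofs for Theorem 3 (lower bound)

The regression function will be a combination of a chain of functions, held alternately by the server and the clients. Each is hidden among decoys and can be recognized only once its predecessor is known. We show that an exchange advances only two steps along this chain.

### C.1 The construction

Client $i$ draws $x$ uniformly from $[2n]$ and has features $x^g=(i,x)$ and $x^l=x$. Let $J=4k+8$ and $\delta^2=1/(40J\ln n)$.

Draw functions $e_1,\dots,e_{J+1}$ on $[P]\times[2n]$ with independent standard Gaussian values, and let $\bar e_j$ be the average of the first $j$ of them. For $j\le J$, set $a_j=e_j-e_{j+1}$ and $c_j=1-j/(J+1)$. Define

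$$\mu=\delta\sum_{j=1}^Jc_ja_j=\delta(e_1-\bar e_{J+1}).$$

The $a_j$ of the same parity are independent. Comparing covariances also shows that, for every $j\ge1$,

$$(a_{j+1},\dots,a_J)\ \text{ is independent of }\ (\mu,a_1,\dots,a_{j-1}). \tag{11}$$

Let $[a]$ denote $a$ clipped to magnitude $5\sqrt{\ln n}$ and rounded toward zero to a multiple of $n^{-5}$. Let $\nu$ be the law of the block $[a_j(i,\cdot)]$. Its support has size $\Sigma$, with $\ln\Sigma=O(n\log n)$.

We may increase $B$ to at least $C\log n$. Put

$$D=kPB+J\ln\Sigma+3\ln n,\qquad M_g=n^8\Sigma,\qquad M_l=\lceil n^6(D+B)\rceil .$$

We hide the chain in tables, at independent uniformly random positions:

- For each odd $j$, a *global table* has $M_g$ rows. One row is $[a_j]$, and the others are independent draws from $\nu^{\otimes P}$.
- For each even $j=2t$ and each client $i$, a *local table* has $M_l$ rows. One row is $b_{i,t}:=[a_{2t}(i,\cdot)]$, and the others are independent draws from $\nu$.

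Let $\mathcal F$ consist of the functions bounded by 1 in $\delta J\cdot\operatorname{conv}\{\pm\text{rows of the global tables}\}$. Define $\mathcal G_i$ in the same way from the tables of client $i$.

The scaled rows are bounded by $\sqrt J$. By sampling, averages of $s$ signed scaled rows cover each class at radius $\sqrt{J/s}$ in any $L_2(Q)$. Moving the centers into the class at most doubles the radius. Since $P=n$, this gives, for every integer $s\ge1$,

$$\rho(n)\le C\Big(\frac Js+\frac{s\log(Bn)}n\Big).$$

Optimizing $s$, and using $\rho(n)\le C$, yields $\rho(n)\le C\sqrt{k\log(Bn)/n}$.

Set

$$f^\circ=\delta\sum_{j\text{ odd}}c_j[a_j],\qquad g_i^\circ=\delta\sum_{j\text{ even}}c_j[a_j(i,\cdot)].$$

Before rounding, each value of these functions is Gaussian with variance at most $1/(40\ln n)$. By a union bound, with probability $1-O(1/n)$ they are all bounded by 1 and $|f^\circ+g_i^\circ-\mu|=O(n^{-4})$ everywhere. On this event let $h^\circ=(f^\circ,g_1^\circ,\dots,g_P^\circ)$. Otherwise let $h^\circ=0$. Labels take values in $\{-4,4\}$ and have mean $h^\circ$.

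For the analysis, we instead draw the labels with mean $\mu$, clipped to $[-2,2]$. There are $n^2$ labels, so this changes the joint law by $O(1/n)$ in total variation (TV).

We may assume that the protocol is deterministic. We make the global tables public and give each client its own tables, without the hidden positions. We also draw a public uniform test point $x^*\in[2n]$. Each client's prediction at $x^*$, clipped to $[-2,2]$ and rounded to a multiple of $n^{-5}$, counts as its message in exchange $k+1$. Let $Y$ denote the public information: the global tables, the data, and $x^*$.

### C.2 Two lemmas

The first lemma says that the information available to client $i$ in exchange $t$ reveals almost nothing about its later hidden rows.

**Lemma 6.** *Fix $i$ and $t\le k+1$. The joint law of $b_{i,>t}$ and $\big(Y,(b_{i',<t})_{i'\le P},b_{i,t}\big)$ is within $O(n^{-3})$ in TV of a law under which the two are independent and $b_{i,>t}$ has i.i.d. $\nu$ components.*

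*Proof.* Let $W$ consist of $\mu,a_1,\dots,a_{2t-1}$, the global tables with $j\le2t-1$, the data, and $x^*$. Condition on $W$ and on all the Gaussians $e_j(i,\cdot)$ of client $i$.

By (11) with $j=2t$, the later odd $a_j$ still have independent $\mathcal N(0,2)$ values at all other clients. Each later global table is thus an i.i.d. table in which the $i$th block of one random row has been overwritten by a known value $u$.

Its likelihood ratio against an i.i.d. table is the fraction of rows with $i$th block $u$, divided by $\nu(u)$. This ratio has variance at most $1/(M_g\nu(u))$. Averaged over $u\sim\nu$, the TV distance is at most $\sqrt{\Sigma/M_g}=n^{-4}$.

We may therefore replace all later global tables by independent i.i.d. tables, at a total cost of $Jn^{-4}=O(n^{-3})$. After this replacement, (11) with $j=2t+1$ gives the claimed independence. ∎

The second lemma says that a short message says little about rows at unknown positions.

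**Lemma 7.** *Take several tables, each with $M_l$ i.i.d. $\nu$ rows. Let $b$ list one row from each table, at independent uniform positions. Let an event $\mathcal C$ and a $B$-bit message $\mathsf M$ be determined by the tables and by independent auxiliary randomness. If $\Pr(\mathcal C)\ge e^{-D}$, then*

$$\mathbb E_{u\sim\mathrm{Law}(b)}\,\mathrm{TV}\big(\mathrm{Law}(\mathsf M\mid\mathcal C,b=u),\ \mathrm{Law}(\mathsf M\mid\mathcal C)\big)\le\sqrt{2(D+B)/M_l}.$$

*Conditional laws on null events may be defined arbitrarily.*

*Proof.* Let $\mathcal C'$ be any event determined by the tables and the auxiliary randomness. Conditioning on it moves the law of the tables by at most $\ln(1/\Pr(\mathcal C'))$ in KL divergence.

The $M_l$ simultaneous cyclic shifts of any choice of positions partition the rows. Divergence from a product measure is superadditive and convex, so

$$\mathrm{KL}\big(\mathrm{Law}(b\mid\mathcal C')\,\|\,\mathrm{Law}(b)\big)\le\frac{\ln(1/\Pr(\mathcal C'))}{M_l}.$$

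Apply this to $\mathcal C'=\mathcal C\cap\{\mathsf M=m\}$, and average over $m$ given $\mathcal C$. By Pinsker's inequality, $\mathrm{Law}(b,\mathsf M\mid\mathcal C)$ is within $\sqrt{(D+B)/(2M_l)}$ of $\mathrm{Law}(b)\otimes\mathrm{Law}(\mathsf M\mid\mathcal C)$. The same bound then holds between $\mathrm{Law}(b\mid\mathcal C)$ and $\mathrm{Law}(b)$. The triangle inequality completes the proof. ∎

### C.3 Proof of Theorem 3

Let $X$ consist of $Y$ and all the Gaussians. Let $\mathbb P_0$ describe one client's tables with i.i.d. rows and uniform hidden positions. Given $X$, the clients' tables are independent, and those of client $i$ have law $\mathbb P_0(\cdot\mid b_i)$.

For a transcript $\pi$ of the first $t-1$ exchanges, let $\mathcal C_i(Y,\pi)$ be the set of tables on which client $i$ would send the messages recorded for it in $\pi$. The transcript equals $\pi$ exactly when every client's tables lie in its own set. Given $X$ and $\pi$, the messages $\mathsf M_{i,t}$ of exchange $t$ are therefore independent, with laws

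$$\mathbb P_0\big(\mathsf M_{i,t}\in\cdot\mid\mathcal C_i(Y,\pi),\ b_i\big). \tag{12}$$

Define a *simulated* transcript by drawing them instead from

$$\mathbb P_0\big(\mathsf M_{i,t}\in\cdot\mid\mathcal C_i(Y,\pi),\ b_{i,\le t}\big). \tag{13}$$

**The two transcripts are close.** Call $(i,t)$ *bad* if $\mathbb P_0(\mathcal C_i(Y,\pi)\mid b_{i,\le t})<e^{-D}$. In the real protocol, any $\pi$ that makes $(i,t)$ bad satisfies

$$\Pr(\pi\mid X)\le\mathbb P_0(\mathcal C_i(Y,\pi)\mid b_i)\le\frac{e^{-D}}{\mathbb P_0(b_{i,>t})}.$$

There are at most $2^{kPB}$ transcripts, and $\mathbb E[1/\mathbb P_0(b_{i,>t})]\le\Sigma^J$. By the choice of $D$, each pair is bad with probability at most $n^{-3}$.

Run both processes with the same $X$. Couple each pair of messages maximally for as long as the transcripts agree. The probability that they ever differ is at most

$$(k+1)Pn^{-3}+\sum_{i,t}\mathbb E_{\rm sim}\big[\mathbf 1\{(i,t)\text{ is not bad}\}\cdot\mathrm{TV}_{i,t}\big],$$

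where $\mathrm{TV}_{i,t}$ is the distance between (12) and (13).

The simulated $\pi$ is generated from $Y$, $(b_{i',<t})_{i'}$, and fresh randomness. By Lemma 6, at a cost of $O(n^{-3})$ we may treat $b_{i,>t}$ as independent of $(Y,\pi,b_{i,\le t})$. Now apply Lemma 7 to the later tables of client $i$, with its first $t$ tables as the auxiliary randomness. Each summand is $O(n^{-3})$. There are at most $2n^2$ summands, so the transcripts agree with probability $1-O(1/n)$.

**The simulated predictions are poor.** They are generated from the data, $x^*$, the functions $(a_j)_{j\ne2k+4}$, and independent randomness. Fix a client $i$. With probability at least $1/2$, the point $x^*$ is not among its examples.

In that case, by (11) and independence across points, $\mu(i,x^*)$ is conditionally Gaussian given all this information. Its unexplained part is $\delta(\bar e_{2k+4}-\bar e_{J+1})$, whose variance is

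$$\delta^2\Big(\frac1{2k+4}-\frac1{J+1}\Big)\ge\frac{\delta^2}J=:v^2 .$$

A Gaussian lies more than half a standard deviation from any fixed point with probability at least $0.6$. So the simulated prediction misses $\mu(i,x^*)$ by at least $v/2$ with probability at least $0.3$.

Return to the real transcript and the real labels. This changes the probability by $O(1/n)$. The rounding errors are $O(n^{-4})=o(v)$, and clipping only brings a prediction closer to $h^\circ$. For large $n$, each client therefore misses $h_i^\circ(x^*)$ by at least $v/4$ with probability at least $1/4$. Hence

$$\mathbb E\,\mathcal E(\hat h)\ge\frac{v^2}{128}\ge\frac c{k^2\log n}. \qquad\blacksquare$$

## D. Proof for Theorem 4

We adapt the argument of Simchi-Levi and Xu (2022) to error bounds that hold in expectation. A policy $\pi$ assigns an action distribution to each client and context. Let $R(\pi)$ be its true regret and $\widehat R_j(\pi)$ its expected predicted gap in block $j$, both averaged over clients. Let $p_j$ be the policy played in block $j$. By construction,

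$$1/p_j(a)\le K+\gamma_j\widehat\Delta_j(a),\qquad \widehat R_j(p_j)\le K/\gamma_j .$$

Define

$$\Gamma_j=\sup_\pi\max\big\{R(\pi)-2\widehat R_j(\pi),\ \widehat R_j(\pi)-2R(\pi)\big\}\ge0 .$$

Let $\mathrm{err}_j$ be the mean squared error, under $p_j$, of the model trained in block $j$. Given the earlier blocks, the data of block $j$ form a realizable regression problem. By (4) and the monotonicity of $n\rho(n)$, we have $\mathbb E\,\mathrm{err}_j\le\epsilon_j$.

By the Cauchy–Schwarz inequality, the new model estimates the value of any policy $\pi$ with error at most

$$\sqrt{\mathrm{err}_j\big(K+\gamma_j\widehat R_j(\pi)\big)}\le\frac{R(\pi)}{16}+Y_j,\qquad\text{where}\quad Y_j=\frac{K/\gamma_j+\Gamma_j}{32}+8\gamma_j\,\mathrm{err}_j .$$

Apply this to $\pi$ and to the optimal policy. We get $R(\pi)\le\widehat R_{j+1}(\pi)+R(\pi)/16+2Y_j$, and so

$$R(\pi)\le2\widehat R_{j+1}(\pi)+3Y_j .$$

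In particular, the new greedy policy has true regret at most $3Y_j$. Applying the value bound to $\pi$ and to that greedy policy gives $\widehat R_{j+1}(\pi)\le2R(\pi)+3Y_j$. Thus $\Gamma_{j+1}\le3Y_j$, and

$$\mathbb E\,\Gamma_{j+1}\le\tfrac3{32}\,\mathbb E\,\Gamma_j+25\sqrt{K\epsilon_j}.$$

We have $\Gamma_0\le4$, $\epsilon_0\ge1$, and $\epsilon_j\le4\epsilon_{j+1}$. Induction gives $\mathbb E\,\Gamma_j\le C\sqrt{K\epsilon_j}$, so

$$\mathbb E\,R(p_j)\le\frac{2K}{\gamma_j}+\mathbb E\,\Gamma_j\le C\sqrt{K\epsilon_j}.$$

Multiply by $2^j/T$ and sum over $j\le\log_2T$. ∎
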